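# Designs where the Least Trimmed Squares estimator has the oracle property

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Least Trimmed Squares (LTS) estimator is maximum likelihood in a model where $h$ 'good' errors are normal and the 'outlier' errors fall outside their range. We determine when LTS regression in this model behaves asymptotically like least squares on the good observations. We take $h$ as known, fix the number of regressors, and assume a majority of good observations whose regressors satisfy two regularity conditions. The regressors of the outliers are unrestricted. We give necessary and sufficient conditions on the design for asymptotic standard normality under all outlier distributions, and likewise for convergence at the least squares rate. Under these conditions the number of misclassified observations is bounded in probability. For a positive proportion of outliers with i.i.d. regressors, and a good design with a nonsingular limit, the oracle property holds if and only if $\mathsf P(|x|>s)=o\{1/(s^2\log s)\}$. We also find sharp thresholds for clusters of leverage points.

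Keywords: Extreme values, Least trimmed squares, Leverage, Oracle property, Outliers, Regression.

## 1 Introduction

The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) fits least squares to the $h$ out of $n$ observations that can be fitted best. For i.i.d. errors its asymptotic variance depends on the error distribution (Butler, 1982; Víšek, 2006). Berenguer-Rico, Johansen and Nielsen (2023), henceforth BJN, introduced a model in which LTS is maximum likelihood. It has $h$ normal 'good' errors and $n-h$ 'outlier' errors beyond the realized range of the good ones.

The main asymptotic result of BJN, their Theorem 5.1, covers the location-scale case with $h/n\to\lambda\in(1/2,1)$. It shows that $o_{\mathsf P}(h^\eta)$ observations are misclassified, for each $\eta>0$, and that LTS has the limit distribution of the average of the good observations. We call asymptotic equivalence with least squares on the good observations the oracle property. BJN conjectured that it extends to regression.

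The closest later work is Berenguer-Rico and Nielsen (2025), who give sufficient conditions for the oracle property in regression. They allow random regressors and non-normal errors. Their regressors cannot be of larger order than the largest good error, which is $(\log n)^{1/2}$ under normality, and their bound on misclassification is again an arbitrarily small power of $h$. Berenguer-Rico and Nielsen (2026) treat cointegrated regressions. These results leave open how much leverage LTS tolerates.

We answer this question for normal good errors, known $h$ and a fixed number of regressors. The good observations must form a majority and have regular regressors (Assumption 3.1). Nothing is assumed about the regressors of the outliers. Theorem 3.1 shows that LTS is asymptotically standard normal for all outlier distributions if and only if two conditions on the design hold. One says that every outlier has leverage $o(1/\log h)$. The other restricts groups of outliers. The theorem also characterizes convergence at the least squares rate, and it reduces the misclassification bound to $O_{\mathsf P}(1)$.

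The group condition can be evaluated. For a cluster of $h^a$ outliers, $0<a<1$, and uniformly square integrable good regressors, the critical joint leverage is $a/(1-a)$. If the good design has a nonsingular limit, i.i.d. outlier regressors need only $\mathsf E|x|^2\log(1+|x|)<\infty$, and we find the exact tail condition. Some restriction is unavoidable. With 20% outliers and standard normal good regressors, a cluster at distance $0.62(2\log h)^{1/2}$ makes LTS inconsistent, so the unrestricted conjecture is false.

The estimator and the model are recalled in §2. The results are in §3 and a discussion follows in §4. Appendix A has preliminary lemmas, and Appendices B and C have the proofs.

*Notation:* $|v|$ is the Euclidean norm, $v'$ the transpose, and $a_+=\max(a,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 2 The LTS estimator and the LTS model

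Let $y_i=\beta'x_i+\sigma\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathbb R^p$. For an index set $R$ of size $h$, let $\hat\beta_R$ be the least squares estimator on $R$ and let $\hat\sigma^2_R=h^{-1}\sum_{i\in R}(y_i-\hat\beta_R'x_i)^2$. Let $\hat\zeta$ be any measurable minimizer of $\hat\sigma_R^2$. The LTS estimators are $\hat\beta=\hat\beta_{\hat\zeta}$ and $\hat\sigma^2=\hat\sigma^2_{\hat\zeta}$.

**Model 2.1** (BJN). *The regressors are deterministic and $\zeta$ is a set of $h$ indices. The errors $\varepsilon_i$, $i\in\zeta$, are i.i.d. $\mathsf N(0,1)$, with maximum $m_+$ and minimum $-m_-$. For $j\notin\zeta$,*
$$\varepsilon_j=(m_++\xi_j)1_{(\xi_j>0)}+(-m_-+\xi_j)1_{(\xi_j<0)},$$
*where the $\xi_j$ are independent of each other and of the good errors, and have distribution functions $\mathsf G_j$ that are continuous at zero.*

The oracle estimators are $\hat\beta_\zeta$ and $\hat\sigma_\zeta^2$. We let $\hat k=\#(\hat\zeta\setminus\zeta)$ be the number of outliers retained by LTS. It equals the number of good observations discarded.

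## 3 Asymptotic theory for the regression model

### 3.1 Sequence of data generating processes

Let $n\to\infty$ with $p$ fixed. There are $g=n-h\ge1$ outliers. The number $h$, the set $\zeta$, the regressors and the $\mathsf G_j$ may all change with $n$. Suppose $M=\sum_{i\in\zeta}x_ix_i'$ is invertible and put $w_i=M^{-1/2}x_i$ for all $i\le n$. The largest joint leverages of $k$ good observations and of $k$ outliers are
$$\Gamma_k=\max_{R\subset\zeta,\ \#R\le k}\lambda_{\max}\Big(\sum_{i\in R}w_iw_i'\Big),\qquad \Lambda_k=\max_{R\subset\zeta^c,\ \#R\le k}\lambda_{\max}\Big(\sum_{j\in R}w_jw_j'\Big).$$
In particular, $\Lambda_1=\max_{j\notin\zeta}x_j'M^{-1}x_j$.

**Assumption 3.1.** *(i) There are constants $\gamma,\rho\in(0,1)$ such that $g\le\gamma h$ and $\Gamma_{\lfloor\gamma h\rfloor}\le\rho^2$ for large $n$.*
*(ii) $\Gamma_1\log h\log\log h\to0$.*

Part (i) says that the good observations keep a share of their information when a fraction $\gamma$ of them is deleted. Part (ii) is slightly stronger than the usual condition $\Gamma_1\to0$.

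**Example 3.1.** In the location-scale model $\Gamma_k=k/h$, so the assumption holds when $\liminf h/n>1/2$. If $g\le\gamma h$, it holds almost surely for good regressors taken from an i.i.d. sequence with $\mathsf E|x|^2\log^2(e+|x|)<\infty$ and $\sup_{v\ne0}\mathsf P(v'x=0)<1-\gamma$. Here, (i) follows from the uniform law of large numbers over slabs and (ii) from the Borel–Cantelli lemma.

### 3.2 The main result

LTS can exchange $k$ good observations for $k$ outliers while tilting the regression plane towards those outliers. For a tilt $u\in\mathbb R^p$ and a level $r\ge0$, define

- $T_k(u)$ as the sum of the $k$ largest of $(\varepsilon_i-w_i'u)^2$, $i\in\zeta$;
- $A_k(u,r)$ as the sum of the $k$ smallest of $(r-|w_j'u|)_+^2$, $j\notin\zeta$.

Write $\tau_k(u)=\mathsf ET_k(u)$ and $\tau_k=\tau_k(0)$. For $1\le k\le g$, let
$$\Delta_k(u,r)=|u|^2+A_k(u,r)-\tau_k(u),\qquad r_k=\max\{r\ge0:\Delta_k(u,r)\le0\text{ for some }u\}.\tag{3.1}$$
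The terms of $\Delta_k$ are the cost of the tilt, the least possible cost of admitting $k$ outliers with errors of size at least $r$, and the expected saving from discarding $k$ good observations. Thus $r_k$ is the highest level at which the exchange can pay. It is a non-random function of the design.

The extreme good errors are close to $b$, where $b^2=2\log h-\log\log h$. The group condition is
$$\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \min_{K\le k\le g}\ (b^2-r_k^2)=\infty,\tag{3.2}$$
where an empty minimum is infinite. Equivalently, $b^2-r_{k_n}^2\to\infty$ along every subsequence on which $g\ge k_n\to\infty$.

**Theorem 3.1.** *Consider Model 2.1 under Assumption 3.1.*

*(a) $M^{1/2}(\hat\beta-\beta)=O_{\mathsf P}(1)$ for every array of outlier distributions if and only if $\Lambda_1\log h=O(1)$ and (3.2) holds.*

*(b) $M^{1/2}(\hat\beta-\beta)/\sigma\xrightarrow{\mathsf D}\mathsf N(0,I_p)$ for every array of outlier distributions if and only if $\Lambda_1\log h\to0$ and (3.2) holds.*

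*(c) If $\Lambda_1\log h=O(1)$ and (3.2) holds, then*
$$\hat k=O_{\mathsf P}(1),\qquad |M^{1/2}(\hat\beta-\hat\beta_\zeta)|^2=O_{\mathsf P}\{(\Gamma_1+\Lambda_1)\log h\},\qquad \hat\sigma^2-\hat\sigma_\zeta^2=O_{\mathsf P}(h^{-1}).$$
*These bounds hold for any outlier errors outside $[-m_-,m_+]$, even if they are chosen after seeing the good errors.*

By (c), the conditions in (b) are also necessary and sufficient for the oracle property $M^{1/2}(\hat\beta-\hat\beta_\zeta)=o_{\mathsf P}(1)$ to hold for all outlier distributions. Part (c) also gives $h^{1/2}(\hat\sigma^2/\sigma^2-1)\xrightarrow{\mathsf D}\mathsf N(0,2)$.

### 3.3 Explicit bounds on leverage

Condition (3.2) can be checked through the index
$$\pi_k=\Lambda_k\,\frac{\log(eh/k)}{\log(ek)},\qquad 1\le k\le g.$$

**Theorem 3.2.** *Suppose Assumption 3.1.*

*(a) If $\max_k\pi_k\to0$, then $\Lambda_1\log h\to0$ and (3.2) holds.*

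*(b) Suppose $g=o(h)$, and $\Gamma_{k_n}\to0$ whenever $k_n=o(h)$. Then (3.2) holds if, for some $K$ and $\epsilon>0$, we have $\pi_k\le1-\epsilon$ for $K\le k\le g$ and large $n$.*

*(c) Suppose $k_n$ outliers share the same vector $w$, where $k_n\to\infty$ and $k_n=o(h)$. Then (3.2) fails if $\liminf k_n|w|^2\log(eh/k_n)/\log(ek_n)>1$.*

In the location-scale model $\Lambda_k=k/h$ and (a) applies. This recovers Theorem 5.1 of BJN with $O_{\mathsf P}(1)$ in place of $o_{\mathsf P}(h^\eta)$. Part (c) shows that the constant 1 in (b) is sharp.

**Example 3.2.** Let the good design be as in (b). Let $g\sim h^a$ with $0<a<1$, and let all outliers share one regressor, so that $\Lambda_k=k\Lambda_g/g$. If $\limsup\Lambda_g<a/(1-a)$, the oracle property holds for all outlier distributions. If $\liminf\Lambda_g>a/(1-a)$, even the least squares rate fails for some outlier distributions. When $M=hI_p$, the critical size of the outlying regressor is of order $h^{(1-a)/2}$.

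For random outlier regressors, define the worst-case discrepancy
$$\omega_n=\sup_{(\mathsf G_j)}\mathsf E\big[\min\{1,|M^{1/2}(\hat\beta-\hat\beta_\zeta)|/\sigma\}\ \big|\ x_1,\dots,x_n\big].$$

**Corollary 3.3.** *Let the good regressors be deterministic, and suppose Assumption 3.1, $M/h\to\Sigma>0$ and $\liminf g/h>0$. Let the outlier regressors be i.i.d. copies of a vector $x$, and let Model 2.1 hold conditionally on them. Then $\omega_n\to0$ in (outer) probability if and only if*
$$s^2\log s\ \mathsf P(|x|>s)\to0\quad\text{as }s\to\infty.\tag{3.3}$$

Condition (3.3) holds if $\mathsf E|x|^2\log(1+|x|)<\infty$. A finite variance is not necessary, as the tail $1/(s^2\log s\log\log s)$ shows. Nor is it sufficient: put masses proportional to $l^{-2}\exp(-2l^2)$ at $\exp(l^2)$, $l\in\mathbb N$.

The next result covers a cluster containing a positive proportion of the sample.

**Corollary 3.4.** *Consider Model 2.1 under Assumption 3.1, with $x_i=(1,z_i')'$, $p\ge2$, $M=hI_p$ and $g/h\to\alpha\in(0,1)$. Suppose the empirical distribution of the good $z_i$ converges weakly to $\mathsf N(0,I_{p-1})$. Let all outliers have $z_j=z_*$, where $|z_*|/(2\log h)^{1/2}\to\kappa<\infty$. Put*
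$$\varsigma=\int_{|y|\le\Phi^{-1}(1-\alpha/2)}y^2\varphi(y)\,dy,\qquad \kappa_*^2=\frac{\varsigma}{1-\varsigma}.$$
*(a) If $\kappa<\kappa_*$, the oracle property holds for all outlier distributions.*

*(b) If $\kappa>\kappa_*$ and all $\xi_j=1$, then $\mathsf P(|\hat\beta-\beta|>\epsilon\sigma)\to1$ for some $\epsilon>0$.*

With 20% outliers, $\alpha=1/4$ and $\kappa_*\approx0.618$. The equation $(1+\kappa_*^{-2})\varsigma=1$ is a balance of the kind familiar from maximum bias calculations (Martin et al., 1989; Berrendero and Zamar, 2001). Here it separates inconsistency from the oracle property.

### 3.4 Extensions of the main result

#### 3.4.1 The misclassification in the location-scale model

The bound $\hat k=O_{\mathsf P}(1)$ cannot be improved. Let $y_i=\mu+\sigma\varepsilon_i$ and let $\delta$ be the number of outliers to the left. LTS retains the order statistics with ranks $\hat\delta+1,\dots,\hat\delta+h$, so that $\hat k=|\hat\delta-\delta|$.

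**Theorem 3.5.** *Consider the location-scale case of Model 2.1 with $h/n\to\lambda\in(1/2,1)$. Let $\mathsf G_j=\mathsf G$ be fixed, with a density bounded away from zero near the origin. Then*
$$\{\hat\delta-\delta,\ h^{1/2}(\hat\mu_\zeta-\mu)/\sigma\}\xrightarrow{\mathsf D}(J,Z),\qquad h(\hat\mu-\hat\mu_\zeta)/\sigma=2b(\hat\delta-\delta)+O_{\mathsf P}(1/b),$$
*where $J$ and $Z$ are independent, $Z$ is standard normal, and $\mathsf P(J=k)=\mathsf P(J=-k)=2^{-k-1}$ for $k\ge1$.*

Hence $\mathsf P(\hat\zeta=\zeta)\to0$, and the rate for $\hat\beta-\hat\beta_\zeta$ in Theorem 3.1(c) is attained.

#### 3.4.2 Non-normal errors and random regressors

Without normality we have a sufficient condition. Let $\varepsilon_{[1]}\ge\dots\ge\varepsilon_{[h]}$ be the ordered absolute values of the good errors. Parts (ii)–(iv) below follow BJN and Berenguer-Rico and Nielsen (2025). Part (v) replaces a bound on the size of the regressors.

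**Assumption 3.2.** *The errors and regressors are random arrays such that*
*(i) with probability tending to one, $M$ is invertible and Assumption 3.1(i) holds;*
*(ii) $1/\varepsilon_{[1]}=o_{\mathsf P}(1)$, $\sum_{i\in\zeta}\varepsilon_i^2=O_{\mathsf P}(h)$ and $\sum_{i\in\zeta}w_i\varepsilon_i=O_{\mathsf P}(1)$;*
*(iii) for each $\eta\in(0,1)$ there is a $C_\eta\in(0,1)$ with $\varepsilon_{[\lceil h^\eta\rceil]}/\varepsilon_{[1]}\le C_\eta+o_{\mathsf P}(1)$;*
*(iv) $\min_{j\notin\zeta}|\varepsilon_j|\ge\varepsilon_{[1]}\{1-o_{\mathsf P}(1)\}$;*
*(v) $\Gamma_{k_0}+\Lambda_{k_0}=o_{\mathsf P}(1)$ for $k_0=\lceil h/\varepsilon_{[1]}^2\rceil$.*

**Theorem 3.6.** *Under Assumption 3.2, for every $\eta>0$,*
$$\hat k=o_{\mathsf P}(h^\eta),\qquad |M^{1/2}(\hat\beta-\hat\beta_\zeta)|^2=o_{\mathsf P}\{h^\eta\varepsilon_{[1]}^2(\Gamma_1+\Lambda_1)\},\qquad \hat\sigma^2-\hat\sigma^2_\zeta=o_{\mathsf P}(h^{\eta-1}\varepsilon_{[1]}^2).$$

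Suppose $hM^{-1}=O_{\mathsf P}(1)$ and $\sum_{i\le n}|x_i|^{2+\epsilon}=O_{\mathsf P}(h)$ for some $\epsilon>0$. Then (v) follows from (ii) and Hölder's inequality. The oracle property then holds, for instance, whenever $\varepsilon_{[1]}$ is bounded by a power of $\log h$.

## 4 Discussion

*Checking the design.* The conditions involve only the regressors and the set $\zeta$. Replacing $\zeta$ by $\hat\zeta$ in $\pi_k$ suggests a diagnostic for LTS inference. Its properties have not been studied here.

*Finite samples.* Theorem 3.5 adds a term $2bJ/h^{1/2}$ to the standardized estimator. This term has variance $24b^2/h$, which is about $0.23$ at $h=1280$. It offers an explanation for the slow convergence that BJN observe in simulations with no gap between good and outlying errors.

*Scope.* The necessity statements concern validity for all outlier distributions. A design that violates the conditions can still work for particular distributions, such as those placing the outliers very far out. Estimated $h$, growing $p$, and necessary conditions for non-normal errors are not covered.

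## A Preliminary results

Write $L=\log h$ and $C_0=2/(1-\rho)$. The letter $C$ denotes constants that do not depend on $n$ or $k$, and "w.h.p." means with probability tending to one. Model 2.1 and Assumption 3.1 are in force and $n$ is large, except that §A.1 uses only Assumption 3.1(i).

### A.1 The LTS criterion

As in BJN and Berenguer-Rico and Nielsen (2025), we compare the criterion at $\hat\zeta$ with that at $\zeta$. Let
$$t_0=\sum_{i\in\zeta}w_i\varepsilon_i=M^{1/2}(\hat\beta_\zeta-\beta)/\sigma,\qquad \hat t=M^{1/2}(\hat\beta-\beta)/\sigma,\qquad \hat u=\hat t-t_0.$$
In Model 2.1, $t_0$ is $\mathsf N(0,I_p)$. Let $S_k(t)$ be the sum of the $k$ smallest of $(\varepsilon_j-w_j't)^2$, $j\notin\zeta$. Since $\sum_{i\in\zeta}(\varepsilon_i-w_i't)^2=h\hat\sigma_\zeta^2/\sigma^2+|t-t_0|^2$, the pair $(\hat k,\hat u)$ minimizes
$$D_k(u)=|u|^2+S_k(t_0+u)-T_k(t_0+u),\qquad 0\le k\le g,\quad u\in\mathbb R^p.$$
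The minimum is $\hat D=h(\hat\sigma^2-\hat\sigma^2_\zeta)/\sigma^2\le0$, and $\hat D<0$ implies $\hat k\ge1$. The set $\hat\zeta$ picks $h$ smallest absolute values of the residuals $\hat\varepsilon_i=\varepsilon_i-w_i'\hat t$.

The root of the sum of the $k$ largest squared coordinates is a norm. Hence, for $k\le g$,
$$|T_k(t)^{1/2}-T_k(\tilde t)^{1/2}|\le\Gamma_k^{1/2}|t-\tilde t|\le\rho|t-\tilde t|.\tag{A.1}$$
By Minkowski's inequality, the same bound holds for $\tau_k(\cdot)^{1/2}$.

**Lemma A.1.** *(a) $|\hat u|^2+S_{\hat k}(\hat t)\le T_{\hat k}(\hat t)\le T_{\hat k}(t_0)/(1-\rho)^2$.*

*(b) $\hat u=\sum_{j\in\hat\zeta\setminus\zeta}w_j\hat\varepsilon_j-\sum_{i\in\zeta\setminus\hat\zeta}w_i\hat\varepsilon_i$, and $|\hat u|^2\le2\hat k(\Gamma_1+\Lambda_1)T_{\hat k}(\hat t)$.*

*Proof.* (a) The first inequality is $\hat D\le0$. With (A.1), it gives $T_{\hat k}(\hat t)^{1/2}\le T_{\hat k}(t_0)^{1/2}+\rho T_{\hat k}(\hat t)^{1/2}$.

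(b) Subtract $\sum_{i\in\zeta}w_i\hat\varepsilon_i=-\hat u$ from the normal equations $\sum_{i\in\hat\zeta}w_i\hat\varepsilon_i=0$. The squared residuals in the two resulting sums add up to $S_{\hat k}(\hat t)$ and $T_{\hat k}(\hat t)$, respectively. Apply the Cauchy–Schwarz inequality and (a). □

### A.2 Extreme values

Mills' ratio gives $h\mathsf P(\varepsilon_i^2>b^2+y)\to\pi^{-1/2}e^{-y/2}$ for $i\in\zeta$. The points $\varepsilon_i^2-b^2$ therefore converge to a Poisson process with this mean number of points above $y$. The signs of the good errors are fair coins, independent of the absolute values. Consequently, $m_+$, $m_-$ and each fixed $\varepsilon_{[j]}$ equal $b+O_{\mathsf P}(1/b)$. Moreover, for each $C$, the number of good errors with $|\varepsilon_i|>b-C/b$ is $O_{\mathsf P}(1)$.

**Lemma A.2.** *Let $a_n=b+O(1/b)$ be non-random. The event that $m_+,m_-\in[a_n-1/b,a_n]$ and $|t_0|^2\le4p$ has probability bounded away from zero.*

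*Proof.* Let $F_0$ be the event that $\varepsilon_{[1]}$ and $\varepsilon_{[2]}$ lie in this interval. By the Poisson limit, $\liminf\mathsf P(F_0)>0$. Given $F_0$, these two errors have opposite signs with probability $1/2$. By sign symmetry, exchangeability and the $L^1$ law of large numbers,
$$\mathsf E(|t_0|^2\mid F_0)=p\,\mathsf E\Big(h^{-1}\sum_{i\in\zeta}\varepsilon_i^2\ \Big|\ F_0\Big)\to p.$$
Markov's inequality shows that the desired event has conditional probability at least $1/4-o(1)$. □

The next proof uses Rényi's representation in the manner of Boucheron and Thomas (2012).

**Lemma A.3.** *(a) Uniformly in $1\le k\le h$, we have $\tau_k\ge k$ and $\tau_k/k=2\log(h/k)-\log\log(eh/k)+O(1)$.*

*(b) If $k=k_n\to\infty$, then $b^2-\tau_k/k=\{2+o(1)\}\log k$ and $\tau_k/L\to\infty$.*

*(c) $\max_{k\le h}k^{-3/4}|T_k(0)-\tau_k|=O_{\mathsf P}(1)$.*

*Proof.* Define $\chi$ by $\mathsf P\{\varepsilon_i^2>\chi(y)\}=e^{-y}$ for $y\ge0$. Mills' ratio gives $\chi(y)=2y-\log(1+y)+O(1)$. With $x=\chi(y)^{1/2}$, it also gives $0\le\chi'(y)=2x\{1-\Phi(x)\}/\varphi(x)\le2$.

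We have $\varepsilon_{[j]}^2=\chi(E_j)$, where $E_j$ is the $j$th largest of $h$ standard exponential variables. By Rényi's representation, $\mathsf EE_j=\sum_{l=j}^hl^{-1}=\log(h/j)+O(1)$ and $\mathsf{Var}\,E_j=\sum_{l=j}^hl^{-2}\le2/j$.

(a) For $j\le k$, we get $|\mathsf E\varepsilon_{[j]}^2-\chi\{\log(h/k)\}|\le2\log(k/j)+C$. The average of this bound over $j\le k$ is $O(1)$. Also, $T_k(0)$ is at least the sum of any $k$ fixed squared good errors, so $\tau_k\ge k$.

(b) The first claim follows from (a) and $1/2\le L/\log(eh/k)\le1+\log k$. For the second, (a) gives $\tau_k\ge kL/2$ when $k\le h^{1/2}$, while $\tau_k\ge h^{1/2}$ otherwise.

(c) Since $\chi$ is 2-Lipschitz, $\mathsf{Var}\,\varepsilon_{[j]}^2\le8/j$. The maximum is at most $\sum_jj^{-3/4}|\varepsilon_{[j]}^2-\mathsf E\varepsilon_{[j]}^2|$, whose expectation is at most $8^{1/2}\sum_jj^{-5/4}<\infty$. □

**Lemma A.4.** *Suppose $\Lambda_1L=O(1)$. For each fixed $B$, the infimum of $D_k(u)$ over $0\le k\le g$ and $|t_0+u|\le B$ is bounded below in probability.*

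*Proof.* Let $m=\min(m_+,m_-)$ and $d=B(\Gamma_1+\Lambda_1)^{1/2}=O(1/b)$. In the stated region every residual is within $d$ of its error. Hence, when $m>d$,
$$D_k(u)\ge-\sum_{i\in\zeta}\{(|\varepsilon_i|+d)^2-(m-d)^2\}_+.$$
This sum has $O_{\mathsf P}(1)$ non-zero terms, and the largest is $O_{\mathsf P}(1)$. □

### A.3 Concentration of the discarded sum of squares

**Lemma A.5.** *(a) For each $C$, $\sup_{|t|\le Cb}|T_1(t)-\varepsilon_{[1]}^2|=o_{\mathsf P}(1)$.*

*(b) For any $K_n\to\infty$,*
$$\eta_n=\max_{K_n\le k\le g}\ \sup_{|u|\le C_0\tau_k^{1/2}}\frac{L}{\tau_k}\,|T_k(t_0+u)-\tau_k(u)|=o_{\mathsf P}(1).$$

*Proof.* By Assumption 3.1(ii), there are integers $k^*\le L^2$ with $k^*/(L\log L)\to\infty$ and $k^*\Gamma_1\to0$. Lemma A.3 gives $kL\le\tau_k\le2kL$ for $k\le k^*$.

*1. Consider $k\le k^*$.* Let $|t|^2\le Ck^*L$. Call $i\in\zeta$ heavy if $|w_i|^2>h^{-1/2}$, and light otherwise. Since $\sum_{i\in\zeta}|w_i|^2=p$, at most $ph^{1/2}$ indices are heavy. Uniformly, $|w_i't|=o(L^{1/2})$ for heavy indices and $|w_i't|\le Ch^{-1/4}L^{3/2}$ for light ones.

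Let $F$ be the event that all heavy errors have $\varepsilon_i^2\le3L/2$, that $\varepsilon_{[1]}^2\le3L$, and that $\varepsilon_{[k^*]}^2\ge7L/4$. By union bounds, the first two requirements fail with probability $O(h^{-1/4})$. The number of good errors with $\varepsilon_i^2\ge7L/4$ is binomial with mean at least $h^{1/8}/L$. Chebyshev's inequality then gives $\mathsf P(F^c)=O(h^{-1/9})$.

On $F$, only light indices contribute to $T_k(t)$ and $T_k(0)$. Thus $|T_k(t)-T_k(0)|\le Ch^{-1/4}L^4$ uniformly in $k$ and $t$, which proves (a).

On $F^c$, use $|T_k(t)-T_k(0)|\le3k\varepsilon_{[1]}^2+2|t|^2$, a bound with $L^2$ norm $O(L^3)$. The Cauchy–Schwarz inequality now gives $\tau_k(t)-\tau_k=o(1)$ uniformly. Since $t_0=O_{\mathsf P}(1)$, these estimates apply to $t=t_0+u$ w.h.p. and to $t=u$. By Lemma A.3(c),
$$|T_k(t_0+u)-\tau_k(u)|\le k^{3/4}O_{\mathsf P}(1)$$
uniformly. As $L/\tau_k\le1/k$, this range contributes $O_{\mathsf P}(K_n^{-1/4})$ to $\eta_n$.

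*2. Consider $k>k^*$.* For fixed $u$, $T_k(u)^{1/2}$ is a 1-Lipschitz function of the good errors. A 1-Lipschitz function of a standard normal vector has variance at most one, and it deviates from its mean by more than $y$ with probability at most $2e^{-y^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). Therefore
$$\mathsf P\{|T_k(u)^{1/2}-\tau_k(u)^{1/2}|>y+1\}\le2e^{-y^2/2}.$$
The ball $|u|\le C_0\tau_k^{1/2}$ has a 1-net with at most $C\tau_k^{p/2}$ points. Take $y_k^2=(p+4)\log\tau_k$. The union bound over the nets and over $k$ is $C\sum_{k>k^*}\tau_k^{-2}\to0$. By (A.1), w.h.p., for all these $k$ and $u$,
$$|T_k(t_0+u)^{1/2}-\tau_k(u)^{1/2}|\le y_k+3+|t_0|\le2y_k.$$
Since $\tau_k(u)\le C\tau_k$, this range contributes at most $CL\max_{k>k^*}(\log\tau_k/\tau_k)^{1/2}\le C(L\log L/k^*)^{1/2}\to0$. □

### A.4 Shrinking a tilt

The following lemma turns a small change in the level $r$ into a margin that exceeds the error in Lemma A.5. Let $q_k(u)=h+|u|^2-\tau_k(u)$. This is the expected sum of the $h-k$ smallest of $(\varepsilon_i-w_i'u)^2$, $i\in\zeta$, and $\Delta_k=q_k+A_k-h$.

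**Lemma A.6.** *Let $1\le k\le g$ and $r\ge0$.*

*(a) $\tau_k(u)\ge\tau_k$. If $\Delta_k(u,r)\le0$, then $|u|\le C_0\tau_k^{1/2}$. The maximum defining $r_k$ is attained.*

*(b) There is a $c\in(0,1]$, depending only on $\gamma$ and $\rho$, such that for $|u|\le C_0\tau_k^{1/2}$, $0\le s\le1$ and $\theta=c(1-s^2)$,*
$$q_k(u)-q_k(su)\ge\theta|u|^2,\tag{A.2}$$
$$\Delta_k(su,sr)\le(1-\theta)\Delta_k(u,r)-\theta\tau_k.\tag{A.3}$$

*(c) If $g=o(h)$, and $\Gamma_{k_n}\to0$ whenever $k_n=o(h)$, one can take $c=c_n\to1$.*

*Proof.* (a) The function $\tau_k(\cdot)$ is convex and even, so it is minimal at zero. If $\Delta_k(u,r)\le0$, then $|u|\le\tau_k(u)^{1/2}\le\tau_k^{1/2}+\rho|u|$. The set of such $(u,r)$ is thus compact, and it contains $(0,0)$.

(b) Put $\mu_i=w_i'u$ and $Y_i=s\mu_i-\varepsilon_i$ for $i\in\zeta$. Let $U_i$ be the $(h-k)$th smallest of $|Y_l|$, $l\in\zeta\setminus\{i\}$. Then $U_i$ is independent of $Y_i$. Almost surely, $|Y_i|$ is among the $h-k$ smallest values precisely when $|Y_i|<U_i$. The trimmed sum is Lipschitz in $s$ with an integrable constant, so
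$$\frac d{ds}q_k(su)=2\sum_{i\in\zeta}\mu_i\mathsf E\{Y_i1_{(|Y_i|<U_i)}\}.$$
Let $V(a)=\int_{-a}^ay^2\varphi(y)dy$. If $Y$ is $\mathsf N(\nu,1)$, then
$$\nu\mathsf E\{Y1_{(|Y|<a)}\}=e^{-\nu^2/2}\int_0^a2\nu y\sinh(\nu y)\varphi(y)dy\ge\nu^2e^{-\nu^2/2}V(a).$$
Each $|Y_l|$ is stochastically at least $|\varepsilon_l|$, so $\mathsf EV(U_i)$ is at least its value at $s=0$. That value is $\mathsf E\{\varepsilon_i^21_{(|\varepsilon_i|<U_i)}\}=1-\tau_k/h$, by exchangeability. Integration from $s$ to 1 gives
$$q_k(u)-q_k(su)\ge(1-s^2)(1-\tau_k/h)\sum_{i\in\zeta}\mu_i^2e^{-\mu_i^2/2}.\tag{A.4}$$

Take $a=(1-\gamma)/2$. Since $h-k\ge2ah$ and $\mathsf P(|\varepsilon_i|<a)\le a$, we have $h-\tau_k=q_k(0)\ge a^2(2ah-ah)=a^3h$. Next, $\sum\mu_i^2=|u|^2\le C_0^2h$, so at most $\gamma h$ of the $\mu_i^2$ exceed $C_0^2/\gamma$. By Assumption 3.1(i), the others sum to at least $(1-\rho^2)|u|^2$. This proves (A.2) with $c=a^3(1-\rho^2)\exp\{-C_0^2/(2\gamma)\}$.

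As $A_k(su,sr)=s^2A_k(u,r)$, we obtain
$$\Delta_k(u,r)-\Delta_k(su,sr)\ge\theta\{|u|^2+A_k(u,r)\}=\theta\{\Delta_k(u,r)+\tau_k(u)\}.$$
Together with (a), this gives (A.3).

(c) Now $\tau_k\le\tau_g=o(h)$. At most $C_0^2(h\tau_g)^{1/2}=o(h)$ of the $\mu_i^2$ exceed $(\tau_g/h)^{1/2}$, and these sum to $o(|u|^2)$ uniformly. Insert this in (A.4). □

## B Proof of the main result

### B.1 Sufficiency

*Proof of Theorem 3.1(c) and of sufficiency in (a) and (b).* Let $r=\min(m_+,m_-)-\Lambda_1^{1/2}|t_0|$. Then $r>0$ w.h.p. and $r^2=b^2+O_{\mathsf P}(1)$. Any outlier errors outside $[-m_-,m_+]$ satisfy $S_k(t_0+u)\ge A_k(u,r)$.

Fix a sequence $K_n\to\infty$ and consider the event $\hat k\ge K_n$. The following statements hold on this event, apart from a set of vanishing probability. Lemma A.5(b) with $u=0$ gives $T_{\hat k}(t_0)\le4\tau_{\hat k}$. Hence $|\hat u|\le C_0\tau_{\hat k}^{1/2}$ by Lemma A.1(a). A second use of Lemma A.5(b) gives
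$$\Delta_{\hat k}(\hat u,r)\le\hat D+\eta_n\tau_{\hat k}/L\le\eta_n\tau_{\hat k}/L.$$
Apply (A.3) with $s^2=1-1/L$ to get $\Delta_{\hat k}(s\hat u,sr)\le(\eta_n-c)\tau_{\hat k}/L\le0$. Thus $r_{\hat k}\ge sr$, so
$$\min_{K_n\le k\le g}(b^2-r_k^2)\le b^2-s^2r^2=O_{\mathsf P}(1).$$
The left side is non-random and diverges by (3.2). Therefore $\mathsf P(\hat k\ge K_n)\to0$. As $K_n$ was arbitrary, $\hat k=O_{\mathsf P}(1)$.

It follows that $T_{\hat k}(t_0)^{1/2}\le\hat k^{1/2}\varepsilon_{[1]}+|t_0|=O_{\mathsf P}(b)$. Lemma A.1 gives $|\hat u|^2=O_{\mathsf P}\{(\Gamma_1+\Lambda_1)L\}$. In particular $\hat t=O_{\mathsf P}(1)$, and Lemma A.4 gives $\hat D=O_{\mathsf P}(1)$. This proves (c) and sufficiency in (a). If $\Lambda_1L\to0$, then $\hat t=t_0+o_{\mathsf P}(1)$, which proves sufficiency in (b). □

### B.2 Necessity

*Proof of necessity in Theorem 3.1(a) and (b).* In each case we work along a subsequence and choose non-random $\xi_j\ne0$, as Model 2.1 permits. Write $\ell=\Lambda_1$ and let $j^*$ be an outlier with $|w_{j^*}|^2=\ell$.

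*1. Suppose $\ell L\to\infty$.* Choose $a_n\to\infty$ with $a_n=o\{b\min(1,\ell^{1/2})\}$, and set all $\xi_j=a_n\ell^{1/2}$.

Fix $B$. If $|\hat t|\le B$, every outlier residual is at least $m_++(a_n-B)\ell^{1/2}$, while every good residual is at most $m_++O_{\mathsf P}(1/b)$ in absolute value. Since $b\ell^{1/2}\to\infty$, we get $\mathsf P(|\hat t|\le B,\ \hat k\ge1)\to0$.

Next, $\tilde\varepsilon=\varepsilon_{j^*}-w_{j^*}'t_0$ satisfies $0<\tilde\varepsilon\le b+2a_n\ell^{1/2}$ w.h.p. For $u=\tilde\varepsilon w_{j^*}/(1+\ell)$, we then have
$$|u|^2+S_1(t_0+u)\le\frac{\tilde\varepsilon^2}{1+\ell}\le b^2-\{1+o(1)\}\frac{b^2\ell}{1+\ell}.$$
In particular $|u|\le b$, so $T_1(t_0+u)=b^2+O_{\mathsf P}(1)$ by Lemma A.5(a). Thus $D_1(u)\to-\infty$ in probability, and $\hat k\ge1$ w.h.p. Hence $|\hat t|\to\infty$ in probability.

*2. Suppose $\ell L=O(1)$ and (3.2) fails.* There are $k=k_n\to\infty$ and a constant $C_1$ with $r_k\ge r=(b^2-C_1)^{1/2}$. Since $\Delta_k$ is non-decreasing in $r$, there is a non-random $u$ with $\Delta_k(u,r)\le0$.

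Put $d=h^{-1}+2(p\ell)^{1/2}$, and choose $C_2$ with $2d+1/b\le C_2/b$. Let $s^2=1-(C_2^2+2)/(cL)$, $u^*=su$ and $r^*=sr$. By Lemma A.6, $|u^*|\le C_0\tau_k^{1/2}$ and
$$\Delta_k(u^*,r^*)\le-(C_2^2+2)\tau_k/L.\tag{B.1}$$
Let $\iota_j$ be the sign of $w_j'u^*$, with $\iota_j=1$ at zero, and set
$$\xi_j=\iota_j\{(|w_j'u^*|-r^*)_++h^{-1}\}.$$
Let $F$ be the event of Lemma A.2 for $a_n=r^*-d=b+O(1/b)$, so that $\liminf\mathsf P(F)>0$. With $m_{\iota_j}$ denoting $m_+$ or $m_-$ according to the sign, we have
$$\iota_j\{\varepsilon_j-w_j'(t_0+u^*)\}=(r^*-|w_j'u^*|)_+-d_j,\qquad d_j=r^*-m_{\iota_j}-h^{-1}+\iota_jw_j't_0.$$
On $F$, $0\le d_j\le2d+1/b\le C_2/b$. As $k\le\tau_k$ and $b^2\ge L$, it follows that
$$S_k(t_0+u^*)\le A_k(u^*,r^*)+C_2^2\tau_k/L.$$
Combine this with (B.1) and Lemma A.5(b). On $F$,
$$\hat D\le D_k(u^*)\le-\{2-o_{\mathsf P}(1)\}\tau_k/L,$$
where $\tau_k/L\to\infty$ by Lemma A.3(b). Lemma A.4 then gives $\mathsf P(F,\ |\hat t|\le B)\to0$ for every $B$. Hence $\hat t$ is not $O_{\mathsf P}(1)$.

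Cases 1 and 2 prove necessity in (a). For (b), it remains to exclude the following case.

*3. Suppose the conditions in (a) hold and $b\ell^{1/2}\to a\in(0,\infty)$.* Set $\xi_{j^*}=h^{-1}$ and all other $\xi_j=1$. Let $v=w_{j^*}/\ell^{1/2}$, which may be assumed to converge. By (a), $\hat t=O_{\mathsf P}(1)$, so all residuals are within $O_{\mathsf P}(1/b)$ of the errors. Therefore, w.h.p., no outlier other than $j^*$ is retained. Since $b\Gamma_1^{1/2}\to0$, we have w.h.p.
$$D_1(0)\le(m_++h^{-1}-\ell^{1/2}v't_0)^2-(m_+-\Gamma_1^{1/2}|t_0|)^2=-2a\,v't_0+o_{\mathsf P}(1).$$
Fix $\epsilon>0$. On the event $v't_0>\epsilon$, apart from a set of vanishing probability, exactly the outlier $j^*$ is thus retained. Lemma A.1(b) then gives $v'\hat u=\ell^{1/2}\hat\varepsilon_{j^*}+o_{\mathsf P}(1)=a+o_{\mathsf P}(1)$. Letting $\epsilon\downarrow0$, we find
$$\liminf\mathsf P(v'\hat t>a)\ge1/2>1-\Phi(a).$$
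So $\hat t$ does not converge to $\mathsf N(0,I_p)$. □

## C Proofs of the remaining results

### C.1 Explicit bounds on leverage

*Proof of Theorem 3.2.* Choose $u$ with $\Delta_k(u,r_k)\le0$. By (A.2) with $s=0$, we have $c|u|^2+A_k(u,r_k)\le\tau_k$. The triangle inequality gives $k^{1/2}r_k\le A_k(u,r_k)^{1/2}+\Lambda_k^{1/2}|u|$. By the Cauchy–Schwarz inequality, $r_k^2\le(1+\Lambda_k/c)\tau_k/k$. For $k=k_n\to\infty$, Lemma A.3(b) yields
$$b^2-r_k^2\ge\Big\{2+o(1)-\frac{\pi_k}{c}\,\frac{\tau_k}{k\log(eh/k)}\Big\}\log(ek).\tag{C.1}$$
By Lemma A.3(a), the ratio $\tau_k/\{k\log(eh/k)\}$ is bounded, and it tends to 2 if $k=o(h)$. Part (a) follows, noting that $\pi_1=\Lambda_1\log(eh)$. Part (b) follows from Lemma A.6(c).

For (c), let $k=k_n$, $\Lambda=k|w|^2$ and $u=krw/(1+\Lambda)$. Then $\Delta_k(u,r)\le kr^2/(1+\Lambda)-\tau_k$, so $r_k^2\ge(1+\Lambda)\tau_k/k$. By Lemma A.3,
$$b^2-r_k^2\le\{2+o(1)\}\log(ek)-\{2+o(1)\}\Lambda\log(eh/k)\to-\infty.\qquad\square$$

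*Proof of Corollary 3.3.* For deterministic designs, and along any subsequence, Theorems 3.1 and 3.2 give
$$\max_k\pi_k\to0\quad\Rightarrow\quad\omega_n\to0\quad\Rightarrow\quad\Lambda_1L\to0.$$
By passing to almost surely convergent subsequences, both implications extend to convergence in probability.

Suppose (3.3). Let $Q(v)=\inf\{s\ge0:\mathsf P(|x|>s)\le v\}$. Then $Q(v)^2v\log(e/v)\to0$ as $v\downarrow0$. So, given $\epsilon,\eta\in(0,1)$, there is a constant $C_{\epsilon,\eta}$ with
$$Q(\epsilon v)^2\le C_{\epsilon,\eta}+\eta/\{v\log(e/v)\},\qquad 0<v\le1.$$
The order statistics of $g$ uniform variables satisfy $U_{(j)}>\epsilon j/g$ for all $j$ with probability $1-\epsilon$ (Daniels, 1945). As $g\le h$, with at least this probability the $j$th largest norm of an outlier regressor is at most $Q(\epsilon j/h)$ for all $j$. Summing over $j\le k$ gives, with $C$ depending only on $\Sigma$,
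$$\Lambda_k\le C\Big\{C_{\epsilon,\eta}\frac kh+\eta\frac{\log(ek)}{\log(eh/k)}\Big\}.$$
Splitting at $k=h^{1/2}$ shows that $\max_{k\le h}(k/h)\log(eh/k)/\log(ek)\to0$. Hence $\max_k\pi_k=o_{\mathsf P}(1)$.

If (3.3) fails, take $s\to\infty$ along a sequence where $s^2\log s\,\mathsf P(|x|>s)$ is bounded away from zero, and let $n=\lceil s^2\log s\rceil$. Then $g\mathsf P(|x|>s)$ is bounded away from zero, and so is the probability that some outlier has $|x_j|>s$. On that event, $\Lambda_1L\ge s^2L/(Cn)$, which is bounded away from zero. Thus $\Lambda_1L$ is not $o_{\mathsf P}(1)$. □

*Proof of Corollary 3.4.* Let $v_n\to v=(v_1,v_2')'$ with $v_1$ scalar. The empirical distribution of $\varepsilon_i-x_i'v_n$, $i\in\zeta$, converges weakly in probability to that of $Y\sim\mathsf N(-v_1,1+|v_2|^2)$. The sum of the $h-g$ smallest squares, divided by $h$, therefore converges in probability to $\mathcal L(v)$, the integral over $(0,1-\alpha)$ of the quantile function of $Y^2$. This average is dominated by $2h^{-1}\sum_{i\in\zeta}\varepsilon_i^2+2|v_n|^2$, which is uniformly integrable. Hence
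$$q_g(h^{1/2}v_n)/h\to\mathcal L(v)\ge(1+|v_2|^2)\varsigma,\tag{C.2}$$
with equality if $v_1=0$.

(a) We have $\Lambda_k\le CkL/h$, so $\Lambda_1L\to0$. To check (3.2), let $k=k_n\to\infty$. By passing to subsequences, it suffices to consider two cases.

If $k=o(h)$, then $\pi_k\le C(k/h)\log(eh/k)L/\log(ek)\to0$, as seen by splitting at $k=h^{1/2}$. Now apply (C.1).

If $\liminf k/h>0$, choose $v_n$ with $\Delta_k(h^{1/2}v_n,r_k)\le0$. By Lemma A.6(a), we may assume $v_n\to v$. Then $q_g(h^{1/2}v_n)\le q_k(h^{1/2}v_n)\le h$, so (C.2) gives $|v_2|\le1/\kappa_*$. Also $A_k(h^{1/2}v_n,r_k)\le h$, whence
$$r_k\le|z_*|\{|v_2|+o(1)\}+O(1)\le\{\kappa/\kappa_*+o(1)\}b.$$
So $b^2-r_k^2\to\infty$ in both cases, and Theorem 3.1 applies.

(b) The tilt $t=h^{1/2}v_n$ with $v_n=\{0,(m_++1)z_*'/|z_*|^2\}'$ fits every outlier exactly. This $v_n$ is within $o_{\mathsf P}(1)$ of a non-random vector with first coordinate zero and norm $1/\kappa$. The root of the trimmed sum of squares is 1-Lipschitz in $t$, so the convergence above yields
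$$\hat D/h\le(1+\kappa^{-2})\varsigma-1+o_{\mathsf P}(1).$$
The constant on the right is negative because $\kappa>\kappa_*$.

Now consider the event $|\hat t|\le\epsilon h^{1/2}$, where $\epsilon\kappa<1/3$. Apart from a set of vanishing probability, all outlier residuals then exceed $b/2$. Lemma A.1(a) gives $\hat kb^2/4\le T_{\hat k}(\hat t)=O_{\mathsf P}(h)$. Thus $\hat k=O_{\mathsf P}(h/L)$, and $T_{\hat k}(0)=o_{\mathsf P}(h)$ by Lemma A.3(a) and Markov's inequality. Consequently,
$$-\hat D\le T_{\hat k}(\hat t)\le2T_{\hat k}(0)+2|\hat t|^2\le\{2\epsilon^2+o_{\mathsf P}(1)\}h.$$
For small $\epsilon$ the two bounds on $\hat D$ conflict, so the event has vanishing probability. □

### C.2 The location-scale model

*Proof of Theorem 3.5.* Arrange the good errors by decreasing absolute value, and let $N$ be the length of the initial run of equal signs. Put $J_n=N$ if these signs are negative and $J_n=-N$ otherwise. Then $\mathsf P(J_n=k)=\mathsf P(J_n=-k)=2^{-k-1}$ for $1\le k<h$.

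Fix $K$ and let $d=h^{-1/4}$. W.h.p., the following all hold:

- the gaps between $\varepsilon_{[1]},\dots,\varepsilon_{[K+2]}$ exceed $4d$, by the Poisson limit;
- at least $K$ of the $\xi_j$ lie in each of $(0,d)$ and $(-d,0)$, by the condition on $\mathsf G$;
- $|\hat\mu-\mu|/\sigma<d$, by Theorems 3.1 and 3.2(a).

Suppose also that $J_n=N\le K$, so that $m_+=\varepsilon_{[N+1]}$. Order all observations by absolute residual. First come the $h-N$ good observations with $|\varepsilon_i|\le m_+$. Next come the right outliers with $\xi_j<d$, of which there are at least $N$. They precede the $N$ remaining good observations and all left outliers.

Hence $\hat\delta-\delta=N$. LTS exchanges $N$ errors equal to $-b+O_{\mathsf P}(1/b)$ for $N$ errors equal to $b+O_{\mathsf P}(1/b)$. The case $J_n=-N$ is symmetric. Letting $K\to\infty$ shows that $\hat\delta-\delta=J_n$ w.h.p. and gives the expansion.

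Finally, omitting the $K+1$ largest absolute errors changes $h^{-1/2}\sum_{i\in\zeta}\varepsilon_i$ by $o_{\mathsf P}(1)$. The remaining sum is independent of the signs of the omitted errors, and these signs determine the events $J_n=k$ for $|k|\le K$. This proves the asymptotic independence. □

### C.3 Non-normal errors

*Proof of Theorem 3.6.* There is nothing to prove when $\hat k=0$, so let $k=\hat k\ge1$ and $T=T_k(0)$. Since $T\ge\varepsilon_{[1]}^2$, Assumption 3.2(ii) gives $|t_0|^2\le T$ w.h.p. Then (A.1) and Lemma A.1(a) give $T_k(\hat t)\le CT$ and $|\hat t|^2\le CT$. Using $S_k(\hat t)\le T_k(\hat t)$, we get
$$k^{1/2}\min_{j\notin\zeta}|\varepsilon_j|\le S_k(\hat t)^{1/2}+\Lambda_k^{1/2}|\hat t|\le T^{1/2}+C\{(\Gamma_k+\Lambda_k)T\}^{1/2}.$$
The joint leverages are subadditive in $k$. Moreover, $T\le k\varepsilon_{[1]}^2$ and $T/k_0\le\varepsilon_{[1]}^2h^{-1}\sum_{i\in\zeta}\varepsilon_i^2$. By (ii) and (v),
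$$(\Gamma_k+\Lambda_k)T\le(\Gamma_{k_0}+\Lambda_{k_0})(T+kT/k_0)=o_{\mathsf P}(k\varepsilon_{[1]}^2).$$
With (iv), this gives $T/(k\varepsilon_{[1]}^2)\ge1-o_{\mathsf P}(1)$.

If $k\ge2\lceil h^\eta\rceil$, however, (iii) gives $T/(k\varepsilon_{[1]}^2)\le(1+C_\eta^2)/2+o_{\mathsf P}(1)$. So $\hat k<2\lceil h^\eta\rceil$ w.h.p. for every $\eta\in(0,1)$, which proves the first claim. The other two follow from Lemma A.1(b) and from $|\hat D|\le T_{\hat k}(\hat t)\le C\hat k\varepsilon_{[1]}^2$. □
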